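# WHICH WINDOW SHOULD SET THE METRIC? OPTIMAL WEIGHTS FOR RKHS PEARSON CHANGE-POINT DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RKHS Pearson detector compares a reference window of length $n$ with a test window of length $m$, in a metric estimated from the reference alone. We ask what weight the test window should have in that metric. For every weight, and every finite average over weights, we find the exact worst-case exponent of the average run length. It is zero for the reference-only metric. Exactly one weight attains the Gaussian exponent, namely $(n+2m)/(3(n+m))$, which differs from the pooled weight unless $n=m$. At this weight we prove a finite-sample chi-square inequality for every distribution and every regularization. Finally, averaging over a triangular law of weights gives a closed-form detector that, to first order and for every change, needs the shortest window of any distribution-free two-window detector.

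## 1 INTRODUCTION

An online change-point detector must be tuned before the change is seen, often with little knowledge of the nominal law. Kernel methods for change-point detection (CPD) slide two adjacent windows along the stream and compare their mean embeddings in a reproducing kernel Hilbert space (RKHS). Weighting the difference by an inverse second-moment operator makes directions of low variance visible.

Anonymous (2026) estimates that operator from the reference window. For a kernel bounded by $K$ and regularization $\rho$, the resulting threshold for an average run length (ARL) of $\gamma$ is at least of order $K\log\gamma/(\rho h)$, where $h=nm/(n+m)$. A Gaussian approximation suggests $\log\gamma/h$ plus a dimension term. The gap matters because useful values of $\rho$ are small.

Other metrics are in use. Harchaoui et al. (2008) pool the windows and calibrate asymptotically. Relative density-ratio methods leave the weight of each window as a tuning parameter (Yamada et al., 2013; Liu et al., 2013). Bach (2026) averages over weights to estimate $f$-divergences in closed form. Recent finite-sample calibrations rely on permutations (Ribero et al., 2026; Hagrass & Sriperumbudur, 2026), of which a level $1/\gamma$ requires about $\gamma$ per test, or on spectral-gap conditions (Lacroix et al., 2026). On finite alphabets, the benchmark exponent is a generalized Jensen–Shannon divergence (Gutman, 1989). Ramdas (2026) obtains log-optimal two-sample tests from learned betting scores.

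Self-normalized inequalities are a natural tool here. The method of mixtures pays a log-determinant, which diverges as $\rho\to0$ even in finite dimension (de la Peña et al., 2007; Abbasi-Yadkori et al., 2011; Chugg & Ramdas, 2025). Exact chi-square moment bounds are classical under symmetry (Pinelis, 1994) and for a deterministic sub-Gaussian normalizer (Hsu et al., 2012). Unequal windows with an estimated metric fit neither case.

To our knowledge, the effect of the weight on distribution-free false-alarm control has not been determined. We prove three results.

- **The exact cost of each metric.** A one-dimensional formula gives the worst-case ARL exponent and singles out one weight. The factor $1/\rho$ in the reference-only threshold cannot be removed.
- **Chi-square thresholds.** They depend on the observed effective dimension and need no sample splitting, resampling or lower bound on $\rho$.
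- **Shortest windows.** An average of Pearson statistics attains the optimal window length for every change.

## 2 ONLINE CPD WITH A TWO-WINDOW METRIC

### 2.1 Problem statement

Independent observations $Z_1,Z_2,\dots$ in a Euclidean set $\mathcal X$ have law $P$ up to time $t_0\ge n$ and law $Q$ afterwards. The test at index $t\ge n$ compares the reference window $Z_{t-n+1},\dots,Z_t$ with the test window $Z_{t+1},\dots,Z_{t+m}$. Let $T$ be the first index at which the test fires. The delay is $D=(T+m-t_0-1)_+$. The ARL is $\mathbb E_\infty[T]$, computed with no change. Put

$$N=n+m,\qquad \lambda=m/N,\qquad h=N\lambda(1-\lambda).$$

Limits $N\to\infty$ are taken with $\lambda$ fixed.

### 2.2 Weighted Pearson statistics

**Assumption 2.1.** *The kernel $k$ is continuous and positive definite, $k(x,x)\le K$, and its RKHS $\mathcal H_k$ has dimension at least two.*

Let $\hat\Delta$ be the test-window mean of $k(\cdot,Z)$ minus its reference-window mean. Let $\hat T_P$ and $\hat T_Q$ be the reference and test means of $k(\cdot,Z)\otimes k(\cdot,Z)$. For $\theta\in[0,1]$ and $\rho>0$, set $\hat T_\theta=(1-\theta)\hat T_P+\theta\hat T_Q$ and

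$$\hat\chi^2_{\rho,\theta}=\sup_{f\in\mathcal H_k}\Big\{\langle f,\hat\Delta\rangle-\tfrac12\langle f,(\hat T_\theta+\rho I)f\rangle\Big\}=\tfrac12\langle\hat\Delta,(\hat T_\theta+\rho I)^{-1}\hat\Delta\rangle. \tag{1}$$

The statistic of Anonymous (2026) has $\theta=0$, and pooling corresponds to $\theta=\lambda$.

A *weighting* is a finitely supported probability measure $\pi$ on $[0,1]$. Its statistic is $\hat\chi^2_{\rho,\pi}=\int\hat\chi^2_{\rho,\theta}\,\pi(d\theta)$. We identify a weight with its point mass. Writing $\mathrm{kl}$ for Bernoulli relative entropy, define

$$v_\theta(u)=\theta(1-\lambda)u+(1-\theta)\lambda(1-u)=\lambda(1-\lambda)+(\theta-\lambda)(u-\lambda),$$

$$C(\pi)=\sup_{u\in(0,1)\setminus\{\lambda\}}\ \frac{(u-\lambda)^2}{2\,\mathrm{kl}(u\|\lambda)}\int\frac{\pi(d\theta)}{v_\theta(u)}. \tag{2}$$

Let $\pi_\star$ be the triangular law with density $2\min\{\theta/\lambda,(1-\theta)/(1-\lambda)\}$. Its mean is

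$$\theta_\star=\frac{1+\lambda}{3}=\frac{n+2m}{3(n+m)}.$$

To obtain the weighting $\pi_R$, cut $[0,1]$ into $R$ equal intervals and move the $\pi_\star$-mass of each to its conditional mean. Thus $\pi_1=\theta_\star$.

**Lemma 2.1 (The constant $C$).** *For $u\in[0,1]$,*

$$\mathrm{kl}(u\|\lambda)=\frac{(u-\lambda)^2}{2}\int\frac{\pi_\star(d\theta)}{v_\theta(u)}. \tag{3}$$

*Every weighting has $C(\pi)\ge1$, and equality requires $\pi$ to have mean $\theta_\star$. Moreover, $C(\pi_R)=1$ for all $R$, and $C(\pi)=\infty$ exactly when $\pi$ charges $0$ or $1$.*

Integral identities such as (3) are known (Nishiyama & Sason, 2020; Bach, 2026). The scalar fact $C(\theta_\star)=1$ is equivalent to the Bernoulli case of Delyon's (2009) inequality. All proofs are in Appendix A.

## 3 FALSE-ALARM CONTROL

**Theorem 3.1 (Finite-sample inequalities).** *Let the $N$ observations be i.i.d., and let $\rho>0$.*

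*(a) For every weighting $\pi$ on $(0,1)$,*

$$\mathbb E\exp\Big\{\frac{h}{C(\pi)}\hat\chi^2_{\rho,\pi}-\frac12\sum_{\theta\in\operatorname{supp}\pi}\log\det(I+\hat T_\theta/\rho)\Big\}\le1. \tag{4}$$

*(b) For $\theta\in(0,1)$, put*

$$\hat\Pi=\hat T_\theta(\hat T_\theta+\rho I)^{-1},\qquad \hat{\mathcal N}=\operatorname{tr}\hat\Pi,\qquad \kappa=\frac{1+\frac12\log(n\wedge m)}{n\wedge m}.$$

*Then, for every $s\in(0,1)$,*

$$\mathbb E\Big[\exp\Big\{\frac{sh}{C(\theta)}\hat\chi^2_{\rho,\theta}-\kappa\hat{\mathcal N}\Big\}\det(I-s\hat\Pi)^{1/2}\Big]\le1. \tag{5}$$

Part (a) follows from the method of mixtures, while part (b) needs a different argument. The quantity $\det(I-s\hat\Pi)^{-1/2}$ is the moment generating function, at $s/2$, of a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\hat\Pi$. Unlike the determinant in (4), it stays bounded as $\rho\to0$.

At $\theta_\star$, inequality (5) is asymptotically an equality when the features are finite-dimensional and centered, by the central limit theorem and Fatou's lemma. It also gives the chi-square tail bound of Laurent & Massart (2000), with the same constants. For $d,L>0$ and $L'=L+\kappa d$,

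$$\mathbb P\Big(2h\hat\chi^2_{\rho,\theta_\star}>d+2\sqrt{dL'}+2L',\ \ \hat{\mathcal N}\le d\Big)\le e^{-L}. \tag{6}$$

**Corollary 3.1 (ARL and uniform false-alarm control).** *In case (a) or (b), respectively, let the test fire when the statistic exceeds*

$$\nu_t=\frac{C(\pi)}{h}\Big[L_t+\frac12\sum_{\theta\in\operatorname{supp}\pi}\log\det(I+\hat T_\theta/\rho)\Big], \tag{7}$$

$$\nu_t=\frac{C(\theta)}{sh}\Big[L_t+\kappa\hat{\mathcal N}-\frac12\log\det(I-s\hat\Pi)\Big], \tag{8}$$

*computed from the current windows. For every $P$, the choice $L_t=\log(2\gamma)$ gives $\mathbb E_\infty[T]\ge\gamma$. The choice $L_t=\log(t(t+1)/\alpha)$ gives $\mathbb P_\infty(T<\infty)\le\alpha$.*

Each log-determinant in (7) is at most $K/\rho$. Thus even a deterministic threshold only adds $K/\rho$ to $\log\gamma$, whereas the reference-only threshold multiplies them.

The constant $C(\pi)$ cannot be improved, whatever the kernel.

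**Theorem 3.2 (Exact ARL exponent).** *Let $\pi$ be any weighting, and let the test fire when $\hat\chi^2_{\rho,\pi}>\nu$. Then*

$$\inf_{P,\ \rho>0,\ \nu>0}\ \liminf_{N\to\infty}\frac{\log\mathbb E_\infty[T]}{h\nu}=\frac1{C(\pi)}.$$

*For a single weight, this exponent equals $1$ at $\theta_\star$, is smaller at every other weight, and vanishes at $\theta=0$.*

**Proposition 3.1 (Reference-only metric).** *For each $\ell>0$ there is $c>0$ with the following property. For all large $N$ and all $\rho>0$, a constant threshold for $\hat\chi^2_{\rho,0}$ that gives $\mathbb E_\infty[T]\ge e^{\ell N}$ for every $P$ must satisfy $\nu\ge c/\rho$.*

## 4 MISS-DETECTION PROBABILITY AND DETECTION DELAY

A sliding detector forgets a change once it has passed through both windows. We now determine how long the windows must be to catch it. Let $M=(1-\lambda)P+\lambda Q$ and

$$J(P,Q)=(1-\lambda)\,\mathrm{KL}(P\|M)+\lambda\,\mathrm{KL}(Q\|M).$$

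A *two-window detector* applies the same test at every index, and this test is invariant under permutations within each window.

**Theorem 4.1 (Shortest window).** *Let $\gamma=e^{\ell N}$ with $\ell>0$ fixed.*

*(a) Suppose that $\mathcal H_k$ is dense in $L^2(M)$, as it always is for the Gaussian kernel. Use $\hat\chi^2_{\rho,\pi_R}$ with $\rho=N^{-1/3}$, with $R$ the largest power of two not exceeding $N^{1/3}$, and with*

$$\nu=\frac1h\Big[\log(2\gamma)+\frac{RK}{2\rho}\Big].$$

*The ARL is at least $\gamma$ under every law. If $\ell<J(P,Q)$, the test at index $t_0$ fires with probability tending to one. In particular, $\mathbb P(D>m-1)\to0$ uniformly in $t_0$.*

*(b) Take any two-window detectors whose ARL is at least $\gamma$ under every law. If $\ell>J(P,Q)$, the probability that some test straddling the change fires tends to zero.*

The critical window length is therefore $\log\gamma/J(P,Q)$. The detector in (a) attains it without knowing $P$ or $Q$.

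The reference-only detector can miss this benchmark by an unbounded factor. Since $\hat\chi^2_{\rho,0}\le\|\hat\Delta\|^2/(2\rho)$, Proposition 3.1 allows it to fire only when $\|\hat\Delta\|^2>2c$, whatever $\rho$ is. With the Gaussian kernel and any $\ell>0$, it therefore never detects a change between two sufficiently close point masses. Such a change has the largest possible value of $J$.

## 5 DETECTOR-TUNING GUIDELINES

**Weight $\theta$.** Even with a very long reference, the test window should supply about one third of the metric. For $n\ne m$, Hoeffding's (1963) identity $\inf_u\mathrm{kl}(u\|\lambda)/(u-\lambda)^2=\log\frac{1-\lambda}{\lambda}/(1-2\lambda)$ gives the cost of pooling:

$$C(\lambda)=\frac{n/m-m/n}{2\log(n/m)}.$$

This is about $2.15$ at $n/m=10$ and $10.9$ at $n/m=100$.

**Number of weights $R$.** With $\theta_\star$ alone, the proof of Theorem 4.1(a) gives detection when $\ell<J_{\theta_\star}$, defined in Appendix A.6. For $n=m$, the bound $\mathrm{kl}(u\|\frac12)\le4\log2\,(u-\frac12)^2$ gives $J_{\theta_\star}\ge0.72\,J$ for every change.

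**Threshold $\nu$.** Consider the Gaussian-kernel setting $n=80$, $m=40$, $\rho=10^{-2}$, $\gamma=1000$ of Anonymous (2026). The analytical threshold given there is about $148$, and its statistic cannot exceed $100$. With $\theta_\star=4/9$ and $s=1/2$, threshold (8) is at most $0.58+0.032\,\hat{\mathcal N}$, for a statistic that ranges up to about $2$.

## 6 CONCLUSION AND PERSPECTIVES

The constant (2) is the exact distribution-free cost of a choice of metric. It selects $\theta_\star$ among single weights, and the triangular average attains the shortest possible window.

**Scope.** These optimality statements concern thresholds valid for all nominal laws. Calibration to one known law may rank the weights differently. Theorem 4.1 optimizes the window length, not the delay within a longer window. We report no experiments.

**The correction $\kappa$.** This term enters only when we pass from independent labels to fixed window lengths. We do not know whether it can be removed.

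## A APPENDICES

### A.1 Proof of Lemma 2.1

Let $\phi(\theta)=w\log w$ with $w=v_\theta(u)/(\lambda(1-\lambda))$. Taylor's formula at $\lambda$ gives

$$\mathrm{kl}(u\|\lambda)=(1-\lambda)\phi(0)+\lambda\phi(1)-\phi(\lambda)=\int_0^1\min\{\theta(1-\lambda),(1-\theta)\lambda\}\,\phi''(\theta)\,d\theta.$$

Since $\phi''=(u-\lambda)^2/(\lambda(1-\lambda)v_\theta(u))$, this is (3).

The expression in (2) is therefore the ratio of $\int v_\theta(u)^{-1}d\pi$ to $\int v_\theta(u)^{-1}d\pi_\star$. At $u=\lambda$ this ratio equals $1$ and has derivative $(\theta_\star-\int\theta\,d\pi)/(\lambda(1-\lambda))$. Hence $C(\pi)\ge1$, strictly unless the means agree. Convexity of $\theta\mapsto1/v_\theta(u)$ gives $C(\pi_R)\le1$.

If $\pi$ is supported in $(0,1)$, the ratio is continuous on $[0,1]$ and hence bounded. Otherwise it is unbounded, because $v_0(1)=v_1(0)=0$ while $\mathrm{kl}(\cdot\|\lambda)$ is bounded. □

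### A.2 Proof of Theorem 3.1(a)

Write $z_i=k(\cdot,Z_i)$. Set $B_i=1$ in the test window and $B_i=0$ in the reference window. Then

$$\sum_i(B_i-\lambda)z_i=h\hat\Delta,\qquad \sum_iv_\theta(B_i)\,z_i\otimes z_i=h\hat T_\theta. \tag{9}$$

Let $C=C(\pi)$. For measurable functions $f_\theta$, define

$$\psi(x,u)=\exp\Big\{\frac1C\int\Big[(u-\lambda)f_\theta(x)-\frac12v_\theta(u)f_\theta(x)^2\Big]\pi(d\theta)\Big\}.$$

The function $\log\psi$ is affine in $u$. Maximizing each quadratic and using (2) shows that $\log\psi(x,u)\le\mathrm{kl}(u\|\lambda)$. The Gibbs variational formula then gives

$$\lambda\psi(x,1)+(1-\lambda)\psi(x,0)=\exp\sup_u\{\log\psi(x,u)-\mathrm{kl}(u\|\lambda)\}\le1. \tag{10}$$

By independence and the weighted arithmetic–geometric mean inequality,

$$\mathbb E\prod_i\psi(Z_i,B_i)=(\mathbb E\psi(Z,1))^m(\mathbb E\psi(Z,0))^n\le1. \tag{11}$$

Let $G$ be a centered Gaussian process with covariance $k/\varrho$. It has a jointly measurable version because $\mathcal H_k$ is separable. For $S=\sum\epsilon_iz_i$ and $V=\sum v_iz_i\otimes z_i$ with $v_i\ge0$, completing the square in the span of the $z_i$ gives

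$$\mathbb E_G\exp\sum_i\Big[\epsilon_iG(Z_i)-\frac{v_i}2G(Z_i)^2\Big]=\frac{\exp\{\frac12\langle S,(V+\varrho I)^{-1}S\rangle\}}{\det(I+V/\varrho)^{1/2}}. \tag{12}$$

Take the $f_\theta$ to be independent processes of this kind, with $\varrho=\pi(\{\theta\})h\rho/C$. Averaging (11) and applying (9) and (12) gives (4). □

### A.3 An inequality for independent labels

For $s\in(0,1)$ and $\varrho>0$, put

$$\Phi(S,V)=\exp\Big\{\frac s2\langle S,(V+\varrho I)^{-1}S\rangle\Big\}\det\big(I-sV(V+\varrho I)^{-1}\big)^{1/2}.$$

**Lemma A.1.** *Fix $z_1,\dots,z_N\in\mathbb R^d$. Let the $\epsilon_i$ be independent real variables, and let $v_i=\sigma_i^2+\beta_i\epsilon_i\ge0$ for constants $\sigma_i>0$ and $\beta_i\in\mathbb R$. Suppose that*

$$\mathbb E\,e^{a\epsilon_i-a^2v_i/2}\le1\qquad\text{for all }a\in\mathbb R. \tag{13}$$

*Then $\mathbb E\,\Phi\big(\sum\epsilon_iz_i,\sum v_iz_iz_i^\top\big)\le1$.*

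The proof compares each term with an inverse Gaussian one, for which $\epsilon^2/v$ is exactly $\chi^2_1$ (Shuster, 1968). The integral in Step 3 has the form found in hyperbolic sigma models (Disertori et al., 2010), which suggested Step 4.

*Proof.* By rescaling $(\epsilon_i,v_i,z_i)$ and changing signs, assume that $\sigma_i=1$ and $\beta_i\ge0$.

**Step 1: removing the ridge.** Put $\varrho'=\varrho/(1-s)$. Append $d$ independent terms with $\epsilon$ standard normal, $v=1$, and $z$ running through $\sqrt{\varrho'}$ times an orthonormal basis. Let $\Gamma=\bar S^\top\bar V^{-1}\bar S$, where $\bar S,\bar V$ are the enlarged sums. For scalars $S,V$ and $\xi\sim\mathcal N(0,\varrho')$,

$$\sqrt{1-s}\ \mathbb E_\xi\exp\frac{s(S+\xi)^2}{2(V+\varrho')}=\Big(1-\frac{sV}{V+\varrho}\Big)^{1/2}\exp\frac{sS^2}{2(V+\varrho)}.$$

Applying this in an eigenbasis of $V$ gives $\mathbb E\Phi=(1-s)^{d/2}\,\mathbb Ee^{s\Gamma/2}$.

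**Step 2: inverse Gaussian replacement.** For $\beta>0$, let $\mathcal I_\beta$ be the law of $(\epsilon,v)$ when $\epsilon=(v-1)/\beta$ and $v$ is inverse Gaussian with mean $1$ and variance $\beta^2$. Under this law,

$$\mathbb Ee^{uv}=\exp\big\{(1-\sqrt{1-2\beta^2u})/\beta^2\big\},\qquad u\le1/(2\beta^2). \tag{14}$$

Under $\mathcal I_0$, let $\epsilon$ be standard normal and $v=1$. We claim that giving the $i$th pair the law $\mathcal I_{\beta_i}$ cannot decrease $\mathbb Ee^{s\Gamma/2}$.

Fix $i\le N$ with $z_i\ne0$ and drop the index. Condition on the other terms, whose sums are $S_0$ and $V_0\succeq\varrho'I$. The Sherman–Morrison formula gives

$$\Gamma=\text{const}+\frac{(p+\epsilon)^2}{q+v},\qquad q=\frac1{z^\top V_0^{-1}z},\quad p=q\,z^\top V_0^{-1}S_0.$$

If $\beta=0$, then $e^{s\Gamma/2}$ is a positive mixture of functions $e^{a\epsilon}$, and (13) proves the claim.

If $\beta>0$, substitute $\epsilon=(v-1)/\beta$. Then $e^{s\Gamma/2}$ is a positive multiple of $e^{sv/(2\beta^2)}e^{\delta/(q+v)}$ for some $\delta\ge0$. Since

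$$e^{\delta/(q+v)}=1+\sum_{j\ge1}\frac{\delta^j}{j!\,(j-1)!}\int_0^\infty\xi^{j-1}e^{-\xi(q+v)}\,d\xi,$$

the function $e^{s\Gamma/2}$ is a positive mixture of functions $e^{uv}$ with $u<1/(2\beta^2)$. For such $u$, take $a=(1-\sqrt{1-2\beta^2u})/\beta$, so that $a\epsilon-a^2v/2=uv-a/\beta$. Then (13) bounds $\mathbb Ee^{uv}$ by the right side of (14), which proves the claim.

We may therefore assume that every pair has law $\mathcal I_{\beta_i}$.

**Step 3: an integral representation.** Indices now run over all $N+d$ terms. Put $\omega_i=\beta_i/\sqrt{1-s}$. For $\tau\in[0,\sqrt s]$ and $c=\sqrt{1-\tau^2}$, give the pairs the laws $\mathcal I_{c\omega_i}$, and define

$$F(\tau)=c^d\,\mathbb Ee^{\tau^2\Gamma/2}.$$

We have $F(0)=1$, and we must show that $F(\sqrt s)\le1$.

For $x,y\in\mathbb R^d$, write $x_i=z_i^\top x$ and $y_i=z_i^\top y$. Two Gaussian integrals give

$$c^de^{\tau^2\Gamma/2}=\frac1{(2\pi)^d}\iint\det\bar V\,\prod_iA_i\,dx\,dy,\qquad A_i=\exp\Big\{\frac\tau c\epsilon_ix_i-\frac{v_i}2\Big(\frac{x_i^2}{c^2}+y_i^2\Big)\Big\}.$$

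By (14) and its derivative, $\mathbb EA_i=e^{-U_i}$ and $\mathbb E[v_iA_i]=w_ie^{-U_i}$. Dropping the index $i$, these functions are

$$r=\sqrt{(1-\tau\omega x)^2+c^2\omega^2(x^2+y^2)},\qquad U=\frac{r-1+\tau\omega x}{c^2\omega^2},\qquad w=\frac1r.$$

When $\omega=0$, they are $U=(x^2+y^2)/2$ and $w=1$.

The determinant of $\bar V$ is affine in each $v_i$. Independence and Tonelli's theorem therefore give

$$F(\tau)=\frac1{(2\pi)^d}\iint e^{-H}\det W\,dx\,dy,\qquad H=\sum_iU_i,\quad W=\sum_iw_iz_iz_i^\top. \tag{15}$$

**Step 4: monotonicity.** Consider one term. Squaring $r=1-\tau\omega x+c^2\omega^2U$ gives

$$(x+\tau\omega U)^2+y^2=2U+\omega^2U^2.$$

Differentiate this relation, using $1+\omega^2U-\tau\omega(x+\tau\omega U)=r$. We obtain

$$\partial_xU=w(x+\tau\omega U),\qquad \partial_yU=wy,\qquad \partial_\tau U=\omega U\,\partial_xU. \tag{16}$$

Differentiating the last identity in $y$ and dividing by $y$ gives

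$$\partial_\tau w=\partial_x(\omega Uw), \tag{17}$$

which extends to $y=0$ by continuity. Both (16) and (17) also hold when $\omega=0$.

Return to vectors $x,y$. Put $u_i=\omega_iU_i$ and $b=\sum_iw_iu_iz_i$. Equations (16) and (17) give

$$\nabla_xH=Wx+\tau b,\qquad \partial_\tau H=b^\top x+\tau\sum_iw_iu_i^2,\qquad \partial_\tau W=D_xb. \tag{18}$$

The symmetric matrix $W$ is the Jacobian of $x\mapsto\sum_iz_i\int_0^{x_i}w_i(\xi,y_i)\,d\xi$. The cofactor matrix of a smooth Jacobian has divergence-free rows (Evans, 2010, Section 8.1). With Jacobi's formula, this gives

$$\partial_\tau\det W=\operatorname{tr}(\operatorname{adj}(W)D_xb)=\operatorname{div}_x(\operatorname{adj}(W)\,b).$$

Combining this with (18),

$$\partial_\tau(e^{-H}\det W)=\operatorname{div}_x\big(e^{-H}\operatorname{adj}(W)\,b\big)-\tau\Big[\sum_iw_iu_i^2-b^\top W^{-1}b\Big]e^{-H}\det W.$$

The bracket equals $\sum_iw_i(u_i-z_i^\top W^{-1}b)^2$, so it is nonnegative.

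It remains to justify integrating this identity. Each $U_i$ is nonnegative, so the appended terms give $H\ge\varrho'(|x|^2+|y|^2)/2$. Also $r_i^2\ge(\omega_ix_i-\tau)^2+c^2\ge1-s$. Hence $U_i$, $w_i$ and their first derivatives grow at most polynomially, uniformly in $\tau$. We may differentiate (15) under the integral, and the divergence integrates to zero. Thus $F'\le0$. □

### A.4 Proof of Theorem 3.1(b)

Take $\epsilon_i=(B_i-\lambda)/C$, $v_i=v_\theta(B_i)/C$ and $\varrho=h\rho/C$, where $C=C(\theta)$. For arbitrary labels, let $\Phi=\Phi(S,V)$ and $\hat{\mathcal N}=\operatorname{tr}V(V+\varrho I)^{-1}$. By (9), the left side of (5) is $\mathbb E[\Phi e^{-\kappa\hat{\mathcal N}}]$.

Let $\mathbb E'$ denote expectation when the labels are i.i.d. Bernoulli$(\lambda)$ and independent of the data. Inequality (10) gives (13), and $v_i=\lambda(1-\lambda)/C+(\theta-\lambda)\epsilon_i$. Lemma A.1, applied conditionally on the data, shows that $\mathbb E'\Phi\le1$.

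Let $\mathcal E=\{\sum B_i=m\}$. By exchangeability,

$$\mathbb E[\Phi e^{-\kappa\hat{\mathcal N}}]=\frac{\mathbb E'[\Phi e^{-\kappa\hat{\mathcal N}}\mathbf 1_{\mathcal E}]}{b_{n,m}},\qquad b_{n,m}=\max_{0\le p\le1}\binom{n+m}mp^m(1-p)^n, \tag{19}$$

since the maximum is attained at $p=\lambda$.

**Binomial probabilities.** Put $g(j)=\log(j!\,e^j/j^j)$, with $g(0)=0$. Its increments $1-j\log(1+1/j)$ are positive and decreasing, so $g$ is increasing and concave. Stirling's bound gives $g(j)\le1+\frac12\log j$ for $j\ge1$. Since $\log b_{n,m}=g(N)-g(n)-g(m)$, for $l\le n$ and $j\le m$ we get

$$\log\frac{b_{n-l,m-j}}{b_{n,m}}\le\frac{l\,g(n)}n+\frac{j\,g(m)}m\le\kappa(j+l). \tag{20}$$

**A positive expansion.** Let $G,G'$ be independent Gaussian processes with covariance $k/\varrho$, and put $a=(1-s)/\varrho$. Two applications of (12) give

$$\Phi=\det(I+aV)\ \mathbb E_{G,G'}\prod_i\psi_i,$$

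$$\psi_i=\exp\Big\{\sqrt s\,\epsilon_iG(Z_i)-\frac{v_i}2\big[G(Z_i)^2+(1-s)G'(Z_i)^2\big]\Big\}.$$

Each $\psi_i$ is the same bounded positive function of $(Z_i,B_i)$. Expand the determinant in principal minors:

$$\det(I+aV)=\sum_{A\subseteq\{1,\dots,N\}}a^{|A|}\det\big(k(Z_i,Z_j)\big)_{i,j\in A}\prod_{i\in A}v_i.$$

This writes $\Phi=\sum_A\Phi_A$ with $\Phi_A\ge0$. Logarithmic differentiation of the expansion in $a$ gives

$$\sum_A|A|\,\Phi_A/\Phi=\operatorname{tr}\,aV(I+aV)^{-1}\le\hat{\mathcal N}.$$

By Jensen's inequality,

$$\Phi e^{-\kappa\hat{\mathcal N}}\le\sum_Ae^{-\kappa|A|}\Phi_A. \tag{21}$$

**Fixing the window lengths.** Fix $A$, the two processes, and the pairs $(Z_i,B_i)$ for $i\in A$. Suppose that $j$ of these labels are ones and $l$ are zeros. After tilting by $\prod_{i\notin A}\psi_i$, the remaining pairs are still i.i.d., so their label sum is binomial. The tilted probability of $\mathcal E$ is therefore at most $b_{n-l,m-j}$, and it is zero if $j>m$ or $l>n$. By (20),

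$$\mathbb E'[\Phi_A\mathbf 1_{\mathcal E}]\le b_{n,m}\,e^{\kappa|A|}\,\mathbb E'\Phi_A.$$

Together with (19) and (21), this gives $\mathbb E[\Phi e^{-\kappa\hat{\mathcal N}}]\le\mathbb E'\Phi\le1$. □

To obtain (6), note that $-\log\det(I-s\hat\Pi)\le\big(s+\frac{s^2}{2(1-s)}\big)\hat{\mathcal N}$. Then apply Markov's inequality with $s/(1-s)=2\sqrt{L'/d}$.

### A.5 Proofs for run lengths

Suppose that each test fires with probability $p_\infty$ under the null. Then

$$\frac1{2p_\infty}\le\mathbb E_\infty[T]\le\frac N{p_\infty}. \tag{22}$$

The lower bound, used by Anonymous (2026), follows by summing $\mathbb P_\infty(T\ge n+j)\ge(1-jp_\infty)_+$ over $j\ge0$. For the upper bound, keep only the independent tests on consecutive disjoint blocks of length $N$.

*Proof of Corollary 3.1.* By Markov's inequality, test $t$ fires with probability at most $e^{-L_t}$. Use (22) for the ARL and a union bound for the second claim. □

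*Proof of Theorem 3.2.* Suppose that $C(\pi)<\infty$ and $\pi$ has $R$ atoms. Then (4) gives $p_\infty\le\exp\{RK/(2\rho)-h\nu/C(\pi)\}$. By (22), the infimum is at least $1/C(\pi)$. This bound is trivial if $C(\pi)=\infty$.

For the converse, Assumption 2.1 provides points $x_0,x_1$ and $f\in\mathcal H_k$ with $f(x_0)=0$ and $f(x_1)=1$. Fix $u\in(0,1)\setminus\{\lambda\}$ and a small $\eta>0$. Take

$$P=(1-\eta)\delta_{x_0}+\eta\delta_{x_1},\qquad \rho=\eta^2,\qquad p=\frac{\eta(1-u)}{1-\lambda},\qquad q=\frac{\eta u}\lambda.$$

Consider the event that $x_1$ occurs $\lfloor np\rfloor$ times in the reference window and $\lfloor mq\rfloor$ times in the test window. By Stirling's formula, it has probability $e^{-NI_\eta+o(N)}$, where

$$I_\eta=(1-\lambda)\,\mathrm{kl}(p\|\eta)+\lambda\,\mathrm{kl}(q\|\eta)=\eta\,\mathrm{kl}(u\|\lambda)+O(\eta^2).$$

Restrict (1) to multiples of $f$. On this event $\hat\chi^2_{\rho,\pi}\ge\nu_\eta-o(1)$, with

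$$\nu_\eta=\int\frac{(q-p)^2\,\pi(d\theta)}{2[(1-\theta)p+\theta q+\rho\|f\|^2]}=\frac{\eta(u-\lambda)^2}{2\lambda(1-\lambda)}\int\frac{\pi(d\theta)}{v_\theta(u)}+O(\eta^2).$$

For $\nu=(1-\eta)\nu_\eta$, inequality (22) gives

$$\limsup_{N\to\infty}\frac{\log\mathbb E_\infty[T]}{h\nu}\le\frac{I_\eta}{\lambda(1-\lambda)\nu}.$$

Let $\eta\to0$ and optimize over $u$. The resulting bound is $1/C(\pi)$. The last sentence of the theorem follows from Lemma 2.1. □

*Proof of Proposition 3.1.* Keep $x_0,x_1,f$ and the same form of $P$. Choose $\eta\in(0,\lambda)$ with binary entropy $H(\eta)<\ell$. With probability $e^{-NH(\eta)+O(1)}$, the last $\lceil\eta N\rceil$ observations equal $x_1$ and all others equal $x_0$. For large $N$, the function $f$ then vanishes on the reference window, so $\hat\chi^2_{\rho,0}\ge\eta^2/(2\rho\|f\|^2)$. By (22), any smaller threshold has ARL below $e^{\ell N}$ for large $N$, uniformly in $\rho$. □

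### A.6 Proof of Theorem 4.1

**Part (a).** The ARL claim follows from (7) and $C(\pi_R)=1$. Also $h\nu/N\to\ell$.

Let $u=\lambda\,dQ/dM\in[0,1]$, so that $J=\int\mathrm{kl}(u\|\lambda)\,dM$. Fix $\theta\in(0,1)$ and $f\in\mathcal H_k$. At index $t_0$, the law of large numbers shows that $h/N$ times the objective in (1) converges in probability to

$$\int\Big[(u-\lambda)f-\frac12v_\theta(u)f^2\Big]dM.$$

This functional is continuous on $L^2(M)$ and has the bounded maximizer $(u-\lambda)/v_\theta(u)$. By density, its supremum over $\mathcal H_k$ is

$$J_\theta=\int\frac{(u-\lambda)^2}{2v_\theta(u)}\,dM.$$

Fatou's lemma and (3) give $\liminf_{R\to\infty}\int J_\theta\,d\pi_R\ge J$. Choose a power of two $R_0$ with $\int J_\theta\,d\pi_{R_0}>\ell$, and fix a nearly optimal $f$ for each atom of $\pi_{R_0}$. Then $\hat\chi^2_{\rho,\pi_{R_0}}>\nu$ with probability tending to one.

By (1), the map $\theta\mapsto\hat\chi^2_{\rho,\theta}$ is a supremum of affine functions, hence convex. Dyadic partitions are nested, so $\hat\chi^2_{\rho,\pi_R}\ge\hat\chi^2_{\rho,\pi_{R_0}}$ for $R\ge R_0$. This proves (a).

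**Part (b).** Let $\mathcal A$ be the set on which the test fires. By (22), it has probability at most $Ne^{-\ell N}$ under every i.i.d. law.

Consider a straddling test, and let $P',Q'$ be the average laws in its two windows. Either $P'=P$ or $Q'=Q$, and the other is a mixture of $P$ and $Q$. Since $J$ is convex in each argument and vanishes on the diagonal, $J(P',Q')\le J(P,Q)$.

An i.i.d. sample from the mixture has exactly the actual number of draws from each component with probability at least $1/N$, since that number is the binomial mode. By permutation invariance, the test fires with probability at most $N\,(P'^{\,n}\otimes Q'^{\,m})(\mathcal A)$.

Let $M'=(1-\lambda)P'+\lambda Q'$, and let $\Lambda=\sum_i\xi_i$ be the log-likelihood ratio of $P'^{\,n}\otimes Q'^{\,m}$ to $M'^{\,N}$. Under the former law, $\mathbb E\Lambda=NJ(P',Q')$. Each summand satisfies $\xi_i\le b:=-\log\min\{\lambda,1-\lambda\}$ and $\mathbb Ee^{-\xi_i}\le1$. Hence $\mathbb E\xi_i^2\le b^2+2$.

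Put $\delta=(\ell-J(P,Q))/2$. The one-sided Bernstein inequality gives

$$\mathbb P\big(\Lambda>N(\ell-\delta)\big)\le e^{-c'N},\qquad c'=\frac{\delta^2}{2(b^2+2+b\delta/3)}.$$

Changing measure on the complementary event,

$$(P'^{\,n}\otimes Q'^{\,m})(\mathcal A)\le e^{-c'N}+Ne^{-\delta N}.$$

Fewer than $N$ tests straddle the change. The probability that any of them fires is therefore at most $N^2(e^{-c'N}+Ne^{-\delta N})$, which tends to zero. □
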